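# How Much Ambiguity Uniform Tie-Breaking Can Leave

Claude

*Autonomous unpublished manuscript*

## Abstract

When ties in Davidson comparisons are resolved by a fair coin, the tie strength can be recovered only from cycles in the comparison graph. Earlier work found a triangle that admits two tie strengths. We determine how large this ambiguity can be. On $n\ge3$ responses, either every tie strength is feasible or at most $\lceil n/2\rceil$ are, and the bound is attained. A nonempty finite set occurs as the feasible set of some design exactly when it contains both or neither of $0$ and $1$. We then ask how many compared pairs remove the ambiguity when all rewards are distinct. We find the exact threshold that forces a finite feasible set, which is $\frac12n\log_2n+O(n)$, and show that $O(n^{4/3})$ pairs force uniqueness up to the pair $\{0,1\}$. Our main lower bound is that $n\,\mathrm{polylog}(n)$ pairs do not force uniqueness. For every positive algebraic tie strength other than $1$ and all large $n$, we construct distinct rewards and a graph of average degree at least $\exp\big(c\sqrt{\log n\,\log\log\log n/\log\log n}\big)$ whose tie-broken probabilities are exactly Bradley–Terry.

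## 1 Introduction

Direct preference optimization (DPO) fits binary comparisons with one score per response (Rafailov et al., 2023). Annotators also report ties, and a simple way to make such data binary is to flip a coin. If the judgments follow the model of Davidson (1970), the coin mixes the tie strength $\nu$ with the reward gap, and no single pair can separate them.

Anonymous (2026), our source paper, shows that cycles can. For $\nu\notin\{0,1\}$, any triangle with distinct rewards violates the Bradley–Terry (BT) model, and cycle equations describe all tie strengths consistent with the data. That paper proves generic local identification and gives a triangle with two solutions. It does not bound the number of solutions, or say how many comparisons force a unique one.

We study how far these guarantees can be strengthened in the worst case. With repeated rewards no bound on sparsity is possible, since a complete bipartite graph on two reward levels admits every tie strength. With distinct rewards, each edge beyond a spanning tree adds an equation in a single unknown, so one might expect linearly many edges to suffice. We show that even polylogarithmically many edges per response do not.

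We prove four groups of results.

(1) **Sharp count and classification.** A finite feasible set has at most $\lceil n/2\rceil$ elements, this is tight, and we list all sets that occur (Theorems 1 and 2).

(2) **Comparisons that force identification.** For distinct rewards, we give the exact edge threshold for finiteness, and an $O(n^{4/3})$ bound for uniqueness up to $\{0,1\}$ (Theorem 3).

(3) **A superpolylogarithmic lower bound.** For each positive algebraic $\nu\ne1$, there are exactly BT-compatible designs with distinct rewards whose average degree outgrows every power of $\log n$ (Theorem 4).

(4) **Consequences for learning.** DPO fits these designs exactly, yet no temperature recovers the oracle policy. On other designs, the feasible tie strengths rank chosen responses in arbitrary different ways (Section 5).

Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 state the results, and the appendices contain the complete proofs.

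## 2 Related Work

**Ties and global scores.** Szczecinski & Djebbi (2020) derive the tie-broken Davidson link. Pukdee et al. (2026) study BT representability, and Makur & Singh (2025) test the BT model against alternatives separated from it. The alternatives in Theorem 4 have separation zero.

**Identification from cycles.** The closest work is Anonymous (2026), from which we take the inverse link and the cycle description of the feasible set. It proves finiteness on bounded intervals under a rank condition, and identifies trees and two-level rewards as cases where every tie strength is feasible. It also remarks that cancellation can occur on longer cycles and that the number of cycles alone does not ensure uniqueness.

**Incidence geometry.** Our edge-counting question is an analogue of the unit distance problem of Erdős (1946). The upper bound follows the approach of Spencer et al. (1984), through the theorem of Pach & Sharir (1998). The hypercube example is standard there and is nearly extremal for typical norms (Alon et al., 2025). For Euclidean distances, constructions with $n^{1+c}$ pairs and upper bounds below the exponent $4/3$ are now known. Both are due to OpenAI; see Alon et al. (2026) and Solymosi (2027). Those results concern translates of a circle and do not cover our curves.

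**Zero counting and common divisors.** Counting zeros through sign changes of partial sums goes back to Laguerre (Pólya & Szegő, 1976). The family of sets of primes in Theorem 4 is adapted from constructions of large greatest common divisor sums (Bondarenko & Seip, 2017; de la Bretèche & Tenenbaum, 2019), where the same growth rate appears.

**What was missing.** We know of no earlier bound on the number of feasible tie strengths, or on the density of an ambiguous design with distinct rewards. The key new step in our lower bound is that field conjugation can reproduce the nonlinear part of the tie-broken link. A single algebraic number then encodes both the reward of a response and its BT score.

## 3 Tie-Broken Comparisons and Identified Sets

### 3.1 The Link and Its Inverse

At reward gap $d$ and tie strength $\nu\ge0$, a win, a loss and a tie have probabilities proportional to $e^d$, $1$ and $2\nu e^{d/2}$. After a fair coin resolves ties, the log-odds of a win and the inverse function are

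$$
h_\nu(d)=\log\frac{e^{d/2}+\nu}{e^{-d/2}+\nu},\qquad D_\nu(z)=z+2\operatorname{asinh}\{\nu\sinh(z/2)\}. \tag{1}
$$

Both are odd, analytic, increasing bijections of $\mathbb R$ (Anonymous, 2026, Theorem 1 and Lemma 9).

### 3.2 When a Tie Strength Is Feasible

A *design* consists of a connected simple graph $G=(V,E)$ on $n$ responses, a tie strength $\nu$, and rewards $r\in\mathbb R^V$. It is *strict* if the rewards are pairwise distinct. Labels are independent, with logit $\ell_{uv}=h_\nu(r_u-r_v)$ on edge $uv$.

If a cycle has logits $z_1,\dots,z_k$ in the direction of traversal, its *profile* is

$$
F(\mu)=\tfrac12\sum_{i=1}^kD_\mu(z_i). \tag{2}
$$

The *identified set* $\mathcal I\subseteq[0,\infty)$ is the set of common zeros of all profiles. Equivalently, $\mu\in\mathcal I$ when some rewards $r^\mu$, unique up to a constant, generate the same logits at tie strength $\mu$ (Anonymous, 2026, Theorem 10). Since $D_0(z)=z$ and $D_1(z)=2z$,

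$$
0\in\mathcal I\iff1\in\mathcal I\iff \ell_{uv}=s_u-s_v\ \text{ on } E \text{ for some scores } s. \tag{3}
$$

In this case the design is *BT compatible*.

A cycle is *paired* if every $z>0$ occurs among its logits as often as $-z$. We often join designs by *bridges*, meaning edges that create no cycle. The resulting identified set is the intersection of the original ones.

## 4 The Extent of Ambiguity

### 4.1 Sharp Count and Classification

**Theorem 1 (Number of feasible tie strengths).**

*(a) If every cycle is paired, then $\mathcal I=[0,\infty)$. If some cycle of length $k$ is not paired, then $|\mathcal I|\le\lceil k/2\rceil\le\lceil n/2\rceil$.*

*(b) For every $n\ge3$, some strict design on $n$ responses with a single cycle has $|\mathcal I|=\lceil n/2\rceil$. Each feasible value is a simple zero of the profile.*

A simple zero satisfies the local identification condition of the source paper. Local identification can therefore hold at linearly many indistinguishable solutions.

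*Proof sketch.* The derivative $F'$ has no more positive zeros than a certain integer step function has sign changes. Each sign change uses two edges. For sharpness, we perturb the projection of a regular polygon until its profile approximates a Chebyshev polynomial. See Appendix A.

**Theorem 2 (All identified sets).** *A nonempty set $S\subseteq[0,\infty)$ is the identified set of some design if and only if $S=[0,\infty)$, or $S$ is finite and contains both or neither of $0$ and $1$. In the finite case, let $S$ have $m$ positive elements. For every $\nu\in S$ and $t>0$, the design can be taken strict, with tie strength $\nu$, rewards in $[0,t]$, and at most $6m+13$ responses.*

*Proof sketch.* The polygon construction lets us prescribe zeros. Theorem 1 allows at most two unwanted positive zeros, and one further cycle removes each. See Appendix A.

### 4.2 Comparisons That Force Identification

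Let $T(n)$ be the total number of ones in the binary expansions of $0,\dots,n-1$, so that $T(n)=\frac12n\log_2n+O(n)$.

**Theorem 3 (Edge thresholds).** *Consider strict designs on $n$ responses.*

*(a) If $|E|>T(n)$, then $\mathcal I$ is finite. For every $\nu$, some design with equally spaced rewards and exactly $T(n)$ edges has $\mathcal I=[0,\infty)$.*

*(b) There is an absolute constant $C$ such that $|E|>Cn^{4/3}$ implies $\mathcal I=\{\nu\}$ when $\nu\notin\{0,1\}$, and $\mathcal I=\{0,1\}$ otherwise.*

*Proof sketch.* A strict design whose cycles are all paired embeds in a hypercube. For (b), a second feasible value $\mu$ gives points $(r_u,r_u^\mu)$ in the plane, and each edge is an incidence with a translate of one curve. See Appendix B.

### 4.3 Compatible Designs of Large Degree

Uniqueness needs many more edges than finiteness. Write

$$
\Lambda(n)=\sqrt{\frac{\log n\,\log\log\log n}{\log\log n}}.
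$$

**Theorem 4 (Lower bound for uniqueness).** *Let $\nu\ne1$ be a positive algebraic number and let $t>0$. There is $c=c(\nu,t)>0$ such that, for all sufficiently large $n$, some strict design with $n$ responses, tie strength $\nu$ and rewards in $[0,t]$ satisfies*

$$
\boxed{|E|\ge n\,e^{c\Lambda(n)}\qquad\text{and}\qquad\mathcal I=\{0,1,\nu\}.} \tag{4}
$$

*In particular, this design is BT compatible.*

The theorem covers every positive rational $\nu\neq1$. The ambiguity is isolated: no other positive tie strength except $1$ reproduces the data.

*Proof sketch.* We choose a real quadratic extension $K$ of $\mathbb Q(\nu)$, with conjugation $X\mapsto\bar X$. Responses are positive elements of $K$, with

$$
r(X)=2\log|X|,\qquad s(X)=\log|X\bar X|. \tag{5}
$$

Distinct responses automatically have distinct rewards. We find linear forms $L_\pm$ such that $s$ fits a pair exactly whenever its ratio is $L_+(v)/L_-(v)$, for an integer vector $v$ in a certain cone. For example, at $\nu=\frac12$ the ratio $2+\sqrt{13}$ gives tie-broken odds of exactly $9=|(2+\sqrt{13})(2-\sqrt{13})|$.

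We then take responses that are multiples of products of many primes. Exchanging a few of these primes produces a neighbor whenever certain congruences hold. The number of exchanges exceeds the cost of the congruences by the factor $e^{c\Lambda(n)}$. See Appendix C.

## 5 Consequences of Ambiguous Comparisons

### 5.1 Exact Fit without Policy Recovery

**Corollary 5 (Undetectable distortion).** *On the designs of Theorem 4, the labels have exactly the law of a tie-free BT source, however often each edge is sampled. With any positive edge weights, population DPO over full-support policies fits every edge exactly. Its regret against the oracle policy for $r$ nevertheless has a positive infimum over training temperatures.*

*Proof.* The first two claims follow from (3). By Anonymous (2026, Proposition 21), the infimum is zero only if the centered fitted scores are a positive multiple of the centered rewards. This would make $h_\nu(d)/d$ constant over the observed gaps. That ratio is strictly monotone on $(0,\infty)$, because $h_\nu(0)=0$ and $h_\nu''$ has the sign of $\nu-1$ there (ibid., Equation 13). A response of degree at least three sees two different absolute gaps, a contradiction. ∎

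### 5.2 Rankings on Different Branches

The two solutions in the source paper's triangle order the responses identically. In general the solutions need not be related at all.

**Proposition 6 (Arbitrary disagreement).** *Let $\mu_1,\dots,\mu_m$ be distinct positive numbers other than $1$, and let $\rho^1,\dots,\rho^m\in\mathbb R^N$. Some design has $\mathcal I=\{\mu_1,\dots,\mu_m\}$ and contains $N$ marked responses on which $r^{\mu_i}$ equals $\rho^i$ up to a constant, for every $i$.*

The proof is in Appendix A. Taking $N=m$ and $\rho^i$ the $i$th basis vector, no procedure can select the best marked response with probability above $1/m$ under all $m$ sources.

### 5.3 The Role of the Fair Coin

The exponent $4/3$ is exact for another natural tie-breaking rule. Any improvement of Theorem 3(b) must therefore distinguish the fair coin from that rule.

**Proposition 7 (Ties awarded to the first response).** *Suppose each edge has a fixed presentation order and every tie goes to the response shown first. For each $\nu>0$, the largest number of edges in a BT-compatible design with $n$ distinct rewards is $\Theta(n^{4/3})$.*

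The proof is in Appendix B.

## 6 Conclusion

After uniform tie-breaking, cycle closure leaves either all tie strengths or at most $\lceil n/2\rceil$, and the equivalence of $0$ and $1$ is the only constraint on which finite sets occur. With distinct rewards, finiteness is forced exactly beyond $T(n)$ edges. For positive algebraic $\nu\ne1$, the threshold for uniqueness lies between $ne^{c\Lambda(n)}$ and $Cn^{4/3}$. We have not closed this gap, and Theorem 4 does not cover transcendental $\nu$. Our examples use specially chosen rewards, so they limit worst-case guarantees and do not describe typical data.

## References

N. Alon, M. Bucić, and L. Sauermann. Unit and distinct distances in typical norms. *Geom. Funct. Anal.*, 35, 2025.

N. Alon, T. F. Bloom, W. T. Gowers, D. Litt, W. Sawin, A. Shankar, J. Tsimerman, V. Wang, and M. M. Wood. Remarks on the disproof of the unit distance conjecture. arXiv:2605.20695, 2026.

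Anonymous. When uniform tie-breaking preserves global score structure. Under review for ICLR 2027, 2026.

A. Bondarenko and K. Seip. Large greatest common divisor sums and extreme values of the Riemann zeta function. *Duke Math. J.*, 166, 2017.

R. de la Bretèche and G. Tenenbaum. Sommes de Gál et applications. *Proc. London Math. Soc.*, 119, 2019.

R. R. Davidson. On extending the Bradley–Terry model to accommodate ties in paired comparison experiments. *JASA*, 65, 1970.

P. Erdős. On sets of distances of $n$ points. *Amer. Math. Monthly*, 53, 1946.

L. H. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 12, 1964.

S. Hart. A note on the edges of the $n$-cube. *Discrete Math.*, 14, 1976.

A. G. Khovanskii. Straightening of parallel curves. *Soviet Math. Dokl.*, 1980.

S. Lang. *Fundamentals of Diophantine Geometry*. Springer, 1983.

A. Makur and J. Singh. Minimax hypothesis testing for the Bradley–Terry–Luce model. *IEEE Trans. Inf. Theory*, 71, 2025.

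W. Narkiewicz. *Elementary and Analytic Theory of Algebraic Numbers*, 3rd ed. Springer, 2004.

J. Pach and M. Sharir. On the number of incidences between points and curves. *Combin. Probab. Comput.*, 7, 1998.

G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

R. Pukdee, M.-F. Balcan, and P. Ravikumar. What does preference learning recover from pairwise comparison data? *ICML*, 2026.

R. Rafailov, A. Sharma, E. Mitchell, C. D. Manning, S. Ermon, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

J. Solymosi. Rich unit circles and planar unit distances. arXiv:2612.46499, 2027.

J. Spencer, E. Szemerédi, and W. T. Trotter. Unit distances in the Euclidean plane. In *Graph Theory and Combinatorics*, 1984.

L. Szczecinski and A. Djebbi. Understanding draws in Elo rating algorithm. *J. Quant. Anal. Sports*, 16, 2020.

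## A Counting and Prescribing Zeros

We use Laguerre's rule (Pólya & Szegő, 1976, Part V, Chapter 1). Suppose a piecewise continuous function on $(0,\infty)$ is not almost everywhere zero, has at most $W$ sign changes, and has an absolutely convergent Laplace transform on $(0,\infty)$. Then the transform has at most $W$ zeros there.

**Proof of Theorem 1(a).** A paired cycle has zero profile because $D_\mu$ is odd. For an unpaired cycle, discard the zero logits and put

$$
b_i=\sinh(z_i/2)^{-2},\qquad \varepsilon_i=\operatorname{sign}z_i,\qquad N(b)=\sum_{i:\,b_i\le b}\varepsilon_i .
$$

The step function $N$ is integer valued, vanishes near $0$, is not identically zero, and has total variation at most $k$. Leaving zero costs variation at least one, and each sign change costs at least two. Its number $W$ of sign changes therefore satisfies $1+2W\le k$.

The Laplace transform $g(u)=u^{-1}\sum_i\varepsilon_ie^{-ub_i}$ of $N$ has at most $W$ positive zeros, hence at most $W$ sign changes. Differentiating (2) gives, for $\mu>0$,

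$$
F'(\mu)=\sum_i\frac{\varepsilon_i}{\sqrt{\mu^2+b_i}}=\frac1{\sqrt\pi}\int_0^\infty u^{1/2}g(u)e^{-u\mu^2}\,du .
$$

By Laguerre's rule again, $F'$ has at most $W$ positive zeros. By Rolle's theorem, $F$ has at most $W+1\le\lceil k/2\rceil$ zeros in $[0,\infty)$. ∎

**Lemma 8 (Polynomial profiles).** *Let $k=2p+1\ge3$, and put $P_\beta(x)=x^k+\sum_{j=0}^{p-1}\beta_jx^{2j+1}$. There are a constant $A\ne0$ and $k$-cycle logits $z_i(\epsilon,\beta)$ with profile $A\epsilon^k\Psi(\epsilon,\beta,\mu)$, where $\Psi$ is analytic near $\{0\}\times\mathbb R^p\times\mathbb R$ and*

$$
\Psi(0,\beta,\mu)=P_\beta(\mu)+P_\beta(1). \tag{6}
$$

*For $\beta$ and $\mu\ge0$ in bounded sets and small $\epsilon>0$, the sums $\sum_{i\le l}D_\mu(z_i)$, $0\le l<k$, are distinct and $O(\epsilon)$.*

*Proof.* Let $\lambda_i=\cos(\theta+2\pi i/k)$. Expanding powers of the cosine gives

$$
\sum_i\lambda_i^{2j+1}=0\quad(0\le j<p),\qquad \Sigma:=\sum_i\lambda_i^k=k2^{1-k}\cos k\theta .
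$$

For all but finitely many $\theta\in[0,2\pi)$, we have $\Sigma\neq0$, the $\lambda_i^2$ are distinct, and the sums $\sum_{i\le l}\lambda_i$, $0\le l<k$, are distinct. The second property uses that $k$ is odd. The third uses that no nonempty proper run of consecutive $k$th roots of unity sums to zero. Fix such a $\theta$.

The first $p$ odd power sums have Jacobian $\big((2j+1)\lambda_i^{2j}\big)$, which has rank $p$ by the Vandermonde determinant. Hence there is an analytic map $\lambda(u)$, defined near $0\in\mathbb R^p$, with $\lambda(0)=\lambda$ and $\sum_i\lambda_i(u)^{2j+1}=u_j$ for $j<p$.

Write $\operatorname{asinh}x=\sum_jc_jx^{2j+1}$, where every $c_j\ne0$. Set

$$
A=c_p\Sigma,\qquad u_j=\epsilon^{2(p-j)}A\beta_j/c_j,\qquad \sinh(z_i/2)=\epsilon\lambda_i(u).
$$

The function $f(\mu)=\sum_i\operatorname{asinh}\{\mu\epsilon\lambda_i(u)\}$ is jointly analytic in $(\epsilon,\beta,\mu)$ and equals $A\epsilon^kP_\beta(\mu)+O(\epsilon^{k+2})$. The profile is $f(\mu)+f(1)$, which proves (6). The last claim follows from $D_\mu(z_i)=2(1+\mu)\epsilon\lambda_i+O(\epsilon^3)$. ∎

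At a zero of the profile, these partial sums are the rewards up to sign and translation. The cycle is then a strict design with arbitrarily small reward span.

**Proof of Theorem 1(b).** Let $n=k=2p+1$. The Chebyshev polynomial $\mathcal T_k$ is odd and has $k$ simple real roots. For small $\delta\neq0$ with the sign of $\mathcal T_k'(0)$, the polynomial $\mathcal T_k-\delta$ has $p+1$ simple positive roots and a negative root $-a$. Thus $\mathcal T_k(a)=-\delta$.

Let $P_\beta$ be the monic multiple of $\mathcal T_k(ax)$. Then (6) is a nonzero multiple of $\mathcal T_k(a\mu)-\delta$. Its $p+1$ simple positive zeros persist for small $\epsilon>0$, and part (a) excludes any others. For even $n$, attach one more response to the $(n-1)$-cycle by a bridge. ∎

**Lemma 9 (Independence).** *For distinct positive $\mu_1,\dots,\mu_m$, the matrix $(1+\mu_i^{2j+1})_{1\le i\le m,\ 0\le j\le m}$ has rank $m$. Consequently $D_{\mu_1},\dots,D_{\mu_m}$ are linearly independent.*

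*Proof.* A relation among the rows, with coefficients $a_i$, reads

$$
\sum_ia_i\mu_i(\mu_i^2)^j+\Big(\sum_ia_i\Big)1^j=0\qquad(0\le j\le m).
$$

There are at most $m+1$ distinct nodes, so the Vandermonde determinant gives $a_i=0$ whenever $\mu_i\ne1$. If some $\mu_i=1$, what remains is $2a_i=0$. The second claim follows from the expansion $D_\mu(z)=2\sum_jc_j(1+\mu^{2j+1})\sinh(z/2)^{2j+1}$ near $z=0$. ∎

**Proof of Theorem 2.** Necessity follows from Theorem 1(a) and (3). A tree realizes $[0,\infty)$.

Let $S$ be finite with positive elements $\mu_1,\dots,\mu_m$, so $m\ge1$. Apply Lemma 8 with $p=m+1$. By Lemma 9, the affine map $\beta\mapsto(\Psi(0,\beta,\mu_i))_i$ is onto. The implicit function theorem gives bounded $\beta(\epsilon)$ with $\Psi(\epsilon,\beta(\epsilon),\mu_i)=0$ for all $i$ and small $\epsilon$. Since (6) is monic, the profile is not identically zero for small $\epsilon>0$.

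This cycle has length $2m+3$, so its profile has at most $m+2$ zeros. At most two positive zeros lie outside $S$. For each such zero $\mu'$, repeat the construction with $p=m+2$, prescribing $\Psi=0$ at every $\mu_i$ and $\Psi=1$ at $\mu'$. This gives a cycle of length $2m+5$.

By (3), all these cycles close at every element of $S$, including $\nu$. Their rewards at $\nu$ have arbitrarily small span. Shift them to be distinct and in $[0,t]$, and join the cycles by bridges. Then $\mathcal I$ and $S$ have the same positive elements, and (3) gives $\mathcal I=S$. There are at most $(2m+3)+2(2m+5)=6m+13$ responses. ∎

**Proof of Proposition 6.** Put $\mathbf D(z)=(D_{\mu_i}(z))_i\in\mathbb R^m$. Its coordinates are linearly independent and vanish at zero, so their derivatives are linearly independent too. Hence $(z_1,\dots,z_m)\mapsto\sum_l\mathbf D(z_l)$ has a nonsingular Jacobian somewhere. The finite sums of values of $\mathbf D$ form a subgroup of $\mathbb R^m$, by oddness. This subgroup has nonempty interior and so equals $\mathbb R^m$.

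Take a design from Theorem 2 with $\mathcal I=\{\mu_1,\dots,\mu_m\}$ and fix a response $o$. For each $a\le N$, add a new path from a new marked response to $o$, with logits satisfying $\sum_l\mathbf D(z_l)=(\rho^i_a)_i$. No cycle is created, and $r^{\mu_i}_a-r^{\mu_i}_o=\rho^i_a$. ∎

## B Edge Thresholds

We use two published bounds.

- Any $n$ vertices of a hypercube span at most $T(n)$ edges (Harper, 1964; Hart, 1976).
- Take $n$ points and $n$ simple plane curves. If any two curves meet in at most $b$ points, and any two points lie on at most $b$ of the curves, then there are $O_b(n^{4/3})$ incidences (Pach & Sharir, 1998).

**Proof of Theorem 3(a).** If $\mathcal I$ is infinite, every cycle is paired. Let $\mathcal Z$ be the set of absolute edge logits, which are positive by strictness. Assign the signed basis vector $\pm\mathbf e_z\in\mathbb Z^{\mathcal Z}$ to an oriented edge with logit $\pm z$. These vectors sum to zero around every cycle, so they are the differences of a map $\phi:V\to\mathbb Z^{\mathcal Z}$.

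Up to a constant, $r_u=\sum_z\phi_z(u)D_\nu(z)$, so $\phi$ is injective. Replace each coordinate $\phi_z$ by the finitely many nonconstant indicators $\mathbf 1\{\phi_z\ge i\}$, $i\in\mathbb Z$. Each edge changes exactly one indicator. Thus $G$ embeds in a hypercube, and $|E|\le T(n)$.

For sharpness, give response $i\in\{0,\dots,n-1\}$ the reward $i/n$. Join two responses when their binary expansions differ in exactly one digit. This graph is connected and has $T(n)$ edges. Along a cycle, each digit is switched on as often as off, so every cycle is paired. ∎

**Proof of Theorem 3(b).** Suppose $\mu\in\mathcal I$, with $\mu\ne\nu$ and $\{\mu,\nu\}\ne\{0,1\}$. We show that $|E|=O(n^{4/3})$.

Let $\Gamma$ be the graph of the odd analytic function $g=D_\mu\circ h_\nu$. By Lemma 9 and $D_1=2D_0$, the function $g$ is not linear. Its derivative $g'(d)=h_\nu'(d)/h_\mu'(g(d))$ has a finite limit at $+\infty$, since numerator and denominator each tend to $\frac12$ or $1$. If a nonzero translation preserved $\Gamma$, then $g'$ would be periodic and hence constant. So different vectors give different translates of $\Gamma$.

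In the coordinates $(x,y)=(e^{d/2},e^{d'/2})$, the curve $\Gamma$ is exactly the set of positive solutions of

$$
x(x+\nu)(1+\mu y)=y(y+\mu)(1+\nu x).
$$

Each translate is likewise the set of positive solutions of a cubic, obtained by rescaling $x$ and $y$. It is a connected analytic arc, so one irreducible factor of its cubic vanishes on all of it. If two translates have the same such factor, each is contained in the other. Otherwise they meet in at most nine points, by Bézout's theorem.

Since $\Gamma=-\Gamma$, two distinct points $P,P'$ lie on $\Gamma+R$ exactly when $R\in(\Gamma+P)\cap(\Gamma+P')$. They therefore lie on at most nine translates.

The points $P_u=(r_u,r_u^\mu)$ are distinct, and each edge $uv$ gives an incidence $P_u\in\Gamma+P_v$. The incidence bound with $b=9$ finishes the proof. ∎

**Proof of Proposition 7.** Under this rule the first response has odds $e^d+2\nu e^{d/2}$. Given scores $s$, put $X_u=e^{r_u/2}$ and $Z_u=e^{s_u}/X_u$. The ordered edge $(u,v)$ is fitted exactly if and only if the point $(X_u,Z_u)$ lies on the line

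$$
Z=(Z_v/X_v)X+2\nu Z_v .
$$

This is an instance of the classical straightening of translates of $e^x+e^y=1$ (Khovanskii, 1980). The line crosses the horizontal axis at $-2\nu X_v$. Distinct rewards thus give distinct points and distinct lines, and the incidence bound gives $O(n^{4/3})$ edges.

Conversely, every point of the positive quadrant represents a response, as does every line with positive slope and intercept. Use Elekes's standard grid: the points $\{1,\dots,k\}\times\{1,\dots,2k^2\}$ and the lines $Z=aX+b$ with integers $1\le a\le k$ and $1\le b\le k^2$. These $3k^3$ objects have $k^4$ incidences.

A generic affine map near the identity preserves incidences and positivity. It separates the abscissas of the points, and the horizontal intercepts of the lines. A small horizontal shift moves the $X$-values of points and of lines in opposite directions, so we can make all rewards distinct. Take $k=\lfloor(n/3)^{1/3}\rfloor$, add the remaining responses, and connect with bridges. ∎

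## C Construction of Compatible Designs

This appendix proves Theorem 4. Constants $C,C_i,c_i$ depend only on $\nu$ and $t$.

### C.1 Conjugation Reproduces the Link

Put $\kappa=(1-\nu)/(1+\nu)$, so $0<|\kappa|<1$. With $x=e^{d/2}$, Equation (1) reads $h_\nu(d)=\log x+\log\frac{x+\nu}{1+\nu x}$. Substituting $x=(1+w)/(1-w)$ gives, for $|w|<1$,

$$
h_\nu\Big(2\log\frac{1+w}{1-w}\Big)=\log\frac{1+w}{1-w}+\log\frac{1+\kappa w}{1-\kappa w}. \tag{7}
$$

The polynomial $W^2-aW+1/\kappa$ is irreducible in $\mathbb Q(\nu)[a,W]$, being linear in $a$ with coprime coefficients. By Hilbert's irreducibility theorem (Lang, 1983, Chapter 9), it remains irreducible over $\mathbb Q(\nu)$ for infinitely many integers $a$. Choose one with $a^2>4/\kappa$, and let $\omega$ be a root. Then $K=\mathbb Q(\nu,\omega)\subset\mathbb R$ is quadratic over $\mathbb Q(\nu)$, and its conjugation satisfies $\omega\bar\omega=1/\kappa$.

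**Lemma 10 (Exactly fitted pairs).** *Let $\alpha,\gamma\in K^\times$, and suppose $w=\omega\alpha/\bar\alpha$ has $|w|<1$. Put $X=\gamma(\bar\alpha+\omega\alpha)$ and $X'=\gamma(\bar\alpha-\omega\alpha)$. With $r$ and $s$ as in (5),*

$$
r(X)-r(X')=4\operatorname{artanh}w,\qquad h_\nu\big(r(X)-r(X')\big)=s(X)-s(X').
$$

*Proof.* We have $X/X'=(1+w)/(1-w)$ and $\bar w=1/(\kappa w)$. Hence $|\bar X/\bar X'|=(1+\kappa w)/(1-\kappa w)$. Now apply (7). ∎

### C.2 Linear Forms and Primes

Let $\mathcal O$ be the ring of integers of $K$ and let $q=[K:\mathbb Q]$. Write $\|X\|$ for the largest modulus of $X$ under the embeddings $K\to\mathbb C$. This norm is submultiplicative. We need three standard facts (Narkiewicz, 2004).

- **(N1)** At most $CR^q$ nonzero elements $u\in\mathcal O$ have $\|u\|\le R$.
- **(N2)** Every principal prime ideal of norm $p$ has a generator $\pi$ with $\|\pi^{-1}\|\le Cp^{-1/q}$. This follows from Dirichlet's unit theorem.
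- **(N3)** For large $x$, at least $c_0x/\log x$ rational primes in $(x,2x]$ are norms of principal prime ideals. This follows from the prime ideal theorem for the principal class. Indeed, only $O(\sqrt x)$ prime ideals of norm at most $2x$ have degree above one, and at most $q$ prime ideals share a norm.

For each prime $p$ in (N3), fix one generator $\pi_p$ as in (N2).

Use an integral basis to write the elements of $\mathcal O$ as $\alpha(v)$, $v\in\mathbb Z^q$. Fix a positive integer $b$ with $b\omega\in\mathcal O$, and define

$$
L_\pm(v)=b\big\{\overline{\alpha(v)}\pm\omega\alpha(v)\big\}.
$$

These linear forms have coefficients in $\mathcal O$, and their two values determine $v$.

Conjugation fixes $1$ and is not the identity, so the forms $\alpha$ and $\bar\alpha$ are not proportional. The coefficient matrix of $(L_+,L_-)$ therefore has a nonzero $2\times2$ minor. For large $p$, the prime $\pi_p$ does not divide this minor. Since $\mathcal O/(\pi_p)=\mathbb F_p$, reduction of $(L_+,L_-)$ modulo $\pi_p$ is then a surjection $\mathbb F_p^q\to\mathbb F_p^2$. The Chinese remainder theorem gives:

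- **(N4)** Any finite set of distinct conditions of the form $\pi_p\mid L_+(v)$ or $\pi_p\mid L_-(v)$, with all $p$ large, defines a sublattice of $\mathbb Z^q$. Its index is the product of $p$ over the conditions.

Extend $\alpha$ and $\bar\alpha$ to real linear forms on $\mathbb R^q$. They are independent, so the open cone

$$
\{v:\ |\omega\alpha(v)|<\tanh(t/16)\,|\bar\alpha(v)|\}
$$

is nonempty. It contains a closed axis-parallel unit cube $U$. For an integer vector $v$ in the cone and any $\gamma\in K^\times$, Lemma 10 applies to the pair $\gamma L_+(v),\gamma L_-(v)$. The absolute reward gap of this pair is less than $t/4$.

### C.3 Sets of Primes with Many Exchanges

Let $y$ be large, and let $\theta\in(0,1)$ be a constant chosen below. Put

$$
J=\lfloor\sqrt{\log y}\rfloor,\qquad M=\Big\lfloor\frac{c_0y}{2\log y}\Big\rfloor,
$$

and, for $1\le k\le J$,

$$
y_k=2^ky,\qquad m_k=\Big\lfloor\frac M{k^2}\Big\rfloor,\qquad j_k=\Big\lfloor\frac{\theta M}{k\sqrt y}\Big\rfloor .
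$$

For large $y$ we have $2y_J\le y^2$, $m_k\ge M/(2k^2)$ and $1\le j_k\le m_k$.

By (N3), choose a block $\mathcal P_k$ of $2^kM$ of our primes in $(y_k,2y_k]$. Let $\mathcal P$ be the union of the blocks, and put $j=\sum_kj_k$ and $Q=\prod_ky_k^{j_k}$. As $y\to\infty$,

$$
\sum_{p\in\mathcal P}\frac1p\le\frac{JM}y\to0,\qquad j\asymp\theta\,\frac{\sqrt y\,\log\log y}{\log y}. \tag{8}
$$

Let $\mathcal A$ consist of the subsets of $\mathcal P$ with exactly $m_k$ elements in each block $\mathcal P_k$. Call $A,A'\in\mathcal A$ *adjacent* if $A'$ arises from $A$ by exchanging exactly $j_k$ elements in each block. Using $\binom ab\ge(a/b)^b$, the number of sets adjacent to a given set is

$$
\Delta=\prod_k\binom{m_k}{j_k}\binom{2^kM-m_k}{j_k}\ge\prod_k\Big(\frac{2^kM^2}{4k^2j_k^2}\Big)^{j_k}\ge\frac{Q}{(4\theta^2)^{j}}. \tag{9}
$$

### C.4 Counting Responses and Edges

Write $\pi_A=\prod_{p\in A}\pi_p$ and put $H=y^34^jQ^2$. For adjacent $A,A'$ and $v\in\mathbb Z^q\cap HU$, define

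$$
X=\pi_{A\cap A'}L_+(v),\qquad X'=\pi_{A\cap A'}L_-(v).
$$

Call the triple $(A,A',v)$ *good* if

$$
\{p\in\mathcal P:\pi_p\mid X\}=A,\qquad\{p\in\mathcal P:\pi_p\mid X'\}=A'. \tag{10}
$$

Let $G_0$ be the graph whose edges are the pairs $\{|X|,|X'|\}$ from good triples, and whose vertices are their endpoints. There are no loops, since $A\ne A'$. The vertices are distinct positive numbers, so their rewards (5) are distinct. By Lemma 10, the scores (5) fit every edge exactly.

**Edges.** Fix adjacent $A,A'$. Condition (10) requires $\pi_p\mid L_+(v)$ for $p\in A\setminus A'$, and $\pi_p\mid L_-(v)$ for $p\in A'\setminus A$. By (N4), these conditions define a lattice of index $I\le4^jQ^2$.

The rest of (10) forbids $\pi_p\mid L_+(v)$ for $p\in\mathcal P\setminus A$, and $\pi_p\mid L_-(v)$ for $p\in\mathcal P\setminus A'$. Each forbidden condition differs from all the required ones. Adding it gives a lattice of index $Ip\le H/y$.

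A lattice of index $I'$ contains $I'\mathbb Z^q$, so it has exactly $(I')^{q-1}$ points in each half-open axis-parallel cube of side $I'$. If $I'\le H/y$, its number of points in $HU$ therefore lies between $(1-1/y)^qH^q/I'$ and $(1+1/y)^qH^q/I'$. By (8), for large $y$ the number of good $v$ is at least

$$
\frac{H^q}I\Big\{(1-1/y)^q-2(1+1/y)^q\sum_{p\in\mathcal P}\frac1p\Big\}\ge\frac{H^q}{2\cdot4^jQ^2}.
$$

The ordered pair $(X,X')$ determines $A$ and $A'$ through (10), and then determines $v$. Allowing for order and signs, each edge comes from at most eight good triples. Hence

$$
|E(G_0)|\ge\frac{|\mathcal A|\,\Delta\,H^q}{16\cdot4^jQ^2}. \tag{11}
$$

**Responses.** For a good triple, $X=\pi_Au$, where $u=L_+(v)/\pi_{A\setminus A'}$ is a nonzero element of $\mathcal O$. We have $\|L_+(v)\|\le CH$, and the $j$ primes in $A\setminus A'$ have product at least $Q$. So (N2) gives $\|u\|\le C^{j+1}HQ^{-1/q}$. The same argument applies to $X'$. By (N1) and $j\ge1$,

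$$
|V(G_0)|\le C_1^{\,j}\,|\mathcal A|\,H^q/Q. \tag{12}
$$

**Density.** Combining (9), (11) and (12) gives

$$
\frac{|E(G_0)|}{|V(G_0)|}\ge\frac{\Delta}{C_2^{\,j}Q}\ge(4\theta^2C_2)^{-j},
$$

where $C_2\ge1$ does not depend on $\theta$ or $y$. Choose $\theta=1/(4\sqrt{C_2})$. Then $G_0$ has at least $4^j$ edges per vertex.

**Size.** The bound $\binom ab\le(ea/b)^b$ gives

$$
\log|\mathcal A|\le\sum_{k\le J}\frac M{k^2}\log(2e\,2^kk^2)=O(M\log J).
$$

Also $\log H=O(j\log y)$. By (8) and (12), $\log|V(G_0)|\le C_3\,y\log\log y/\log y$. Given a large $n$, take

$$
y=c_1\frac{\log n\,\log\log n}{\log\log\log n}
$$

with $c_1>0$ small. Then $|V(G_0)|\le\sqrt n$, and (8) gives $j\ge c_2\Lambda(n)$.

### C.5 Completing the Design

Cut the reward axis into intervals of length $t/2$, at a uniformly random offset. Each edge of $G_0$ has gap below $t/4$, so it stays inside one interval with probability at least $\frac12$. For some offset, some interval therefore induces a subgraph $G_1$ with $n_1$ vertices, $1\le n_1\le\sqrt n$, and at least $4^jn_1/2$ edges.

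Take $\lfloor(n-25)/n_1\rfloor$ disjoint copies of $G_1$. For large $n$, they contain at least $n/2$ responses and at least $4^jn/4$ edges. Add the design of Theorem 2 for $S=\{0,1,\nu\}$, with tie strength $\nu$, at most $25$ responses, and reward span at most $t/2$. Add isolated responses to reach $n$ in total.

Shift the rewards of each piece so that all rewards are distinct and lie in $[0,t]$. This is possible because each piece has an interval of allowed shifts, of which only finitely many cause a collision with earlier pieces. Shifts do not change logits. Finally, join the connected components by bridges.

Every cycle in a copy of $G_1$ closes at $\nu$, and also at $0$ and $1$ by Lemma 10. The design from Theorem 2 admits these three values and no others. Thus $\mathcal I=\{0,1,\nu\}$, and $|E|\ge4^jn/4\ge ne^{c\Lambda(n)}$ for some $c>0$ and all large $n$. This proves Theorem 4. ∎
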